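# Shrink without the Oracle: Minimax Utility Losses of Bona Fide Portfolios under Normal Returns and a Known Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonrandom eigenvalue shrinkage that maximizes expected out-of-sample utility depends on the unknown Sharpe ratios of the principal components (PCs). We determine how close a bona fide rule can come to this oracle, given $N$ assets, $T$ normal returns, and a known covariance matrix. When the squared Sharpe ratios decrease along the PCs, the minimax utility loss is of exact order $N^{1/5}/T$. It rises to order $N^{1/3}/T$ if the intensities must be ordered like the oracle's. When the squared Sharpe ratios are geometric and $O(1/T)$, the minimax loss is $(2+o(1))\log\log N/(\gamma T)$ for risk aversion $\gamma$. In that model, anchoring the sequence at the first PC, as Lassance, Vanderveken, and Vrins (2025) do, loses order $N/T$ in the worst case. With an estimated covariance matrix, the $N^{1/5}$ and $\log\log N$ results persist as $T\to\infty$ for fixed $N$, distinct eigenvalues, and $O(1/T)$ squared Sharpe ratios.

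*Keywords:* estimation risk, isotonic regression, minimax regret, nonlinear shrinkage, out-of-sample utility.

*JEL Classification:* C13, G11.

## 1 Introduction

A portfolio that corrects optimally for estimation risk usually depends on the very parameters that are hard to estimate. Since Kan and Zhou (2007), the usual response has been to derive an oracle rule that maximizes the expected out-of-sample utility (EU), and then to estimate its coefficients. Lassance, Vanderveken, and Vrins (2025), henceforth LVV, carry out this program for nonlinear shrinkage of the covariance matrix. Their oracle needs the squared Sharpe ratio of each of the $N$ PCs. Following Kozak et al. (2020), they assume that these numbers decrease, and they fit a geometric sequence to them. Their simulations indicate that the fitted rule is close to the oracle, but they give no guarantee and no lower bound.

In this paper, we find the smallest worst-case gap between a bona fide rule and the oracle under both assumptions. We work with normal returns and a known covariance matrix, the case treated in Section C of LVV's supplement. This case isolates the cost of learning the Sharpe ratios. We measure the gap, or regret, in units of $1/(2\gamma T)$.

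Our main result concerns decreasing Sharpe ratios. Every rule has worst-case regret at least $cN^{1/5}$, and an explicit rule has regret at most $CN^{1/5}$. One might have expected the exponent $1/3$ of monotone estimation, and we prove that $1/3$ is correct for rules with ordered intensities. The faster rate is possible because the oracle itself can be improved. Under the ordering, neighboring PCs reveal the size of a PC's Sharpe ratio, so its own sample mean is needed mainly for the sign. The resulting gain pays for the estimation error except where the Sharpe ratios are very small.

We next consider geometric squared Sharpe ratios of size $O(1/T)$. The minimax regret is then $(4+o(1))\log\log N$. In contrast, every geometric fit that takes its first term from the first PC alone has worst-case regret of order $N$. Within its own model, the known-covariance version of the LVV recipe can thus be improved from order $N$ to order $\log\log N$, and no further. Table 1 collects the results.

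**Table 1: Minimax regret with normal returns and a known covariance matrix**

| Squared Sharpe ratios | Rules allowed | Regret |
|---|---|---|
| Decreasing | Ordered intensities | $\asymp N^{1/3}$ |
| Decreasing | All | $\asymp N^{1/5}$ |
| Geometric and $O(1/T)$ | Anchored at the first PC | $\asymp N$ |
| Geometric and $O(1/T)$ | All | $(4+o(1))\log\log N$ |

The closest earlier results concern normal means. Beran and Dümbgen (1998) match the best monotone linear shrinkage up to order $\sqrt N$ for bounded signals. Ma et al. (2015) obtain the bound $4\sqrt{2N}$ under a normal prior with decreasing variances, and Datta et al. (2025) bound the risk of a cross-fitted isotonic rule. Unlike these papers, we determine the exact order of the regret and show that monotone shrinkage does not attain it. Bellec and Yang (2019) obtain constant regret over totally ordered families of linear rules, but the geometric family is not totally ordered. Polyanskiy and Wu (2021) derive regret bounds in empirical Bayes problems without an ordering. In finance, Da et al. (2024) study the gap between feasible and infeasible Sharpe ratios when alphas must be learned.

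Several ingredients are classical. Estimating means of known size and unknown sign goes back to Robbins (1951), and Casella and Strawderman (1981) study the hyperbolic tangent rule. Our treatment of isotonic regression follows Zhang (2002), and our use of exponential weights follows Leung and Barron (2006) and Dalalyan and Salmon (2012). An iterated logarithm as the price of an unknown scale appears in Spokoiny (1996).

Section 2 sets up the problem. Sections 3 and 4 treat decreasing and geometric Sharpe ratios, Section 5 considers an estimated covariance matrix, and Section 6 discusses what remains open. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Shrinkage portfolios and the oracle

The investor observes $T$ independent $\mathcal N(\mu,\Sigma)$ excess returns with sample mean $\hat\mu$. The EU of a rule $\hat w$ is $\mathbb E[\hat w'\mu-\frac\gamma2\hat w'\Sigma\hat w]$. Until Section 5, $\Sigma=V\Lambda V'$ is known, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$. Define

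$$
\xi=\sqrt T\,\Lambda^{-1/2}V'\mu,\qquad y=\sqrt T\,\Lambda^{-1/2}V'\hat\mu\sim\mathcal N(\xi,I_N).
$$

Thus $y_i$ is the $t$-statistic of the $i$-th PC, and $s_i=\xi_i^2=T\theta^2_{PC_i}$ is $T$ times its squared Sharpe ratio. We call $s=(s_1,\dots,s_N)$ the *profile*.

Every portfolio rule can be written as

$$
\hat w=\frac{1}{\gamma\sqrt T}V\Lambda^{-1/2}\hat\xi,\qquad\text{with}\qquad 2\gamma T\,\mathrm{EU}(\hat w)=\|\xi\|^2-\mathbb E\|\hat\xi-\xi\|^2. \tag{1}
$$

By sufficiency and Jensen's inequality, we may take $\hat\xi$ to be a function of $y$.

Shrinking the $i$-th inverse eigenvalue toward zero with intensity $\delta_i$ gives $\hat\xi_i=(1-\delta_i)y_i$. LVV (Proposition SM.3) show that the best nonrandom intensities and their EU satisfy

$$
1-\delta_i^\star=R(s_i):=\frac{s_i}{1+s_i},\qquad 2\gamma T\,\mathrm{EU}^\star=\sum_{i=1}^N s_iR(s_i). \tag{2}
$$

### 2.2 Regret of a bona fide rule

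We define the regret by

$$
\mathrm{Reg}(\hat\xi,\xi)=2\gamma T\big(\mathrm{EU}^\star-\mathrm{EU}(\hat w)\big)=\mathbb E\|\hat\xi-\xi\|^2-\sum_{i=1}^N R(s_i).
$$

For $S\in(0,\infty]$, the decreasing and geometric models are

$$
\mathcal D_S=\{\xi: S\ge s_1\ge\dots\ge s_N\},\qquad
\mathcal G_S=\{\xi: s_i=s_1g^{i-1},\ s_1\le S,\ 0<g\le1\}.
$$

The signs of the $\xi_i$ are unrestricted, as are those of the eigenvectors. Throughout, $c$ and $C$ denote positive constants that may change from line to line and depend at most on $S$. "Large $N$" means larger than such a constant.

**Remark 1** Some restriction on the profile is needed. Under the prior $\xi\sim\mathcal N(0,I_N)$, every rule has average regret at least $N(\frac12-\mathbb E R(\xi_1^2))$. This is a positive multiple of $N$ by Jensen's inequality.

### 2.3 Utility left unused by the oracle

If $\xi_i=\pm a$ with equal probabilities, its posterior mean is

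$$
\psi_a(y_i)=a\tanh(ay_i).
$$

For a scalar $s=a^2$ and $y\sim\mathcal N(a,1)$, let $\Gamma(s)=\mathbb E(\psi_a(y)-R(s)y)^2$. We write $\bar{\mathbb E}_s$ for the expectation when the profile is $s$ and the signs are independent and uniform.

A rule is *sign-equivariant* if flipping any $y_i$ flips $\hat\xi_i$ and changes no other coordinate. Every rotation-equivariant portfolio rule has this property, because reflections along eigenvectors preserve $\Sigma$. Our first proposition bounds the amount by which such a rule can beat the oracle.

**Proposition 1** *Assume normal returns and a known $\Sigma$.*

1. *For every rule and every profile,*
$$
\bar{\mathbb E}_s\,\mathrm{Reg}(\hat\xi,\xi)=\bar{\mathbb E}_s\sum_{i=1}^N\big(\hat\xi_i-\psi_{\sqrt{s_i}}(y_i)\big)^2-\sum_{i=1}^N\Gamma(s_i). \tag{3}
$$
*In particular, a sign-equivariant rule has $\mathrm{Reg}(\hat\xi,\xi)\ge-\sum_i\Gamma(s_i)$ at every $\xi$.*

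2. *For every scalar $s\ge0$, $c\min(s,1)^4\le\Gamma(s)\le9\min(s,1)^4$.*

## 3 Decreasing Sharpe ratios

### 3.1 A lower bound for all rules

Estimating a decreasing profile of height $v\le1$ costs about $(Nv^2)^{1/3}$. By Proposition 1, at most a multiple of $Nv^4$ can be recovered through nonlinearity. The two amounts balance at $v\asymp N^{-1/5}$, which suggests the following bound.

**Proposition 2** *Assume normal returns and a known $\Sigma$, and let $S\in(0,\infty]$. For large $N$, every rule satisfies*

$$
\sup_{\xi\in\mathcal D_S}\mathrm{Reg}(\hat\xi,\xi)\ge cN^{1/5}.
$$

### 3.2 A rule that attains the bound

Let $H(a)=\mathbb E|a+z|$ with $z\sim\mathcal N(0,1)$. This function is strictly increasing on $[0,\infty)$. Set $K=\lceil N^{1/7}\rceil$ and $B=N^{-1/20}$. For $2K<i\le N-2K$, we estimate $|\xi_i|$ by an isotonic regression that leaves out $y_i$:

$$
\hat h_i=\min_{l<i}\max_{r>i}\frac1{r-l}\sum_{l\le j\le r,\ j\ne i}|y_j|,\qquad \hat a_i=H^{-1}\big(\max\{\hat h_i,H(0)\}\big).
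$$

We measure the local steepness of the profile by

$$
\hat D_i=\frac1K\sum_{j=K+1}^{2K}\big(|y_{i-j}|-|y_{i+j}|\big).
$$

The rule is

$$
\hat\xi_i=\begin{cases}\hat a_i\tanh(\hat a_iy_i)&\text{if }2K<i\le N-2K\text{ and }\hat D_i\le B,\\ y_i&\text{otherwise.}\end{cases} \tag{4}
$$

**Proposition 3** *Assume normal returns and a known $\Sigma$. There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$ and every $\xi\in\mathcal D_\infty$, the rule (4) satisfies:*

1. $\mathrm{Reg}(\hat\xi,\xi)\le CN^{1/5}$.
2. $\mathrm{Reg}(\hat\xi,\xi)\le-\sum_i\Gamma(s_i)+C\sqrt{1+s_1}\,N^{1/3}$.

Part 1 matches Proposition 2 and requires no bound on the Sharpe ratios. Part 2 shows that the same rule comes within $o(N)$ of the limit in Proposition 1 whenever $s_1=o(N^{4/3})$. For example, suppose that $T\asymp N$, that $\theta^2_{PC_1}$ is bounded, and that a fixed fraction of the decreasing $s_i$ exceed one. For large $N$, the bona fide rule then *beats* the oracle by an amount of EU that stays bounded away from zero.

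**Remark 2** The rule (4) is itself an eigenvalue shrinkage. It multiplies $1/\lambda_i$ by $\hat\xi_i/y_i\ge0$, so the implied inverse covariance matrix is positive semidefinite. The multiplier can exceed one.

### 3.3 Comparison with ordered intensities

On $\mathcal D_S$, the oracle intensities increase with $i$. We say that a rule has *ordered intensities* if $\hat\xi_i=(1-\hat\delta_i)y_i$ with $0\le\hat\delta_1\le\dots\le\hat\delta_N\le1$, where $\hat\delta$ may depend on all the data. Plugging any decreasing estimate of the profile into (2) gives such a rule.

**Proposition 4** *Assume normal returns and a known $\Sigma$, and let $S\in(0,\infty]$. For large $N$,*

$$
cN^{1/3}\le\inf_{\hat\xi\ \mathrm{ordered}}\ \sup_{\xi\in\mathcal D_S}\mathrm{Reg}(\hat\xi,\xi)\le CN^{1/3}.
$$

To compete with the oracle at the best rate, a rule must therefore give up the oracle's shape.

**Remark 3** The proof of the upper bound compares the rule with fixed intensities at every $\xi\in\mathbb R^N$. Averaging that comparison over a normal prior with decreasing variances improves the $\sqrt N$ guarantee of Ma et al. (2015) to $N^{1/3}$ in their model, with a different estimator.

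## 4 Geometric Sharpe ratios

### 4.1 Rules anchored at the first PC

LVV (Section 5.1) estimate the first term of the geometric sequence from the first PC, and choose the ratio to match an estimate of the total squared Sharpe ratio. We call a rule *anchored* if

$$
\hat\xi_i=R(\hat s_1\hat g^{\,i-1})\,y_i,
$$

where $\hat s_1\ge0$ is any function of $y_1$ and $\hat g\in[0,1]$ is any function of $y$.

**Proposition 5** *Assume normal returns and a known $\Sigma$, and let $S<\infty$. For large $N$, every anchored rule satisfies $\sup_{\xi\in\mathcal G_S}\mathrm{Reg}(\hat\xi,\xi)\ge cN$.*

One $t$-statistic cannot determine the level of the profile, and no choice of ratio repairs a wrong level.

### 4.2 The optimal rule

Let $\mathcal P$ be a maximal set of geometric profiles bounded by $S$ whose Euclidean distances from one another are at least one. Write $\ell=\log\log N$, and let $\tilde t$ maximize

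$$
L_t=\frac12\sum_{i=1}^N\big[R(t_i)y_i^2-\log(1+t_i)\big]
$$

over $t\in\mathcal P$, with ties broken in a fixed order. The investor holds risky assets only if the evidence is strong enough:

$$
\hat\xi_i=R(\tilde t_i)\,y_i\,\mathbf 1\{L_{\tilde t}>\ell+\sqrt\ell\}. \tag{5}
$$

**Proposition 6** *Assume normal returns and a known $\Sigma$, and fix $S<\infty$. As $N\to\infty$:*

1. *The rule (5) satisfies $\sup_{\xi\in\mathcal G_S}\mathrm{Reg}(\hat\xi,\xi)\le(4+o(1))\log\log N$.*
2. *Every rule satisfies $\sup_{\xi\in\mathcal G_S}\mathrm{Reg}(\hat\xi,\xi)\ge(4-o(1))\log\log N$.*

The regret is unbounded although the profile has only two parameters. The reason is that there are about $\log N$ distinguishable speeds of decay, and noise can imitate any of them.

## 5 Estimated covariance matrix

For the sample covariance matrix, LVV (Proposition 5) derive an approximate oracle EU. Under normality, it is given by

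$$
2\gamma T\,\mathrm{EU}^\star_T=\frac{(T-N-1)(T-N-4)}{(T-N-2)^2}\left[\sum_is_iR(s_i)-\frac{\sum_iR(s_i)\sum_is_i}{T-2}\right]. \tag{6}
$$

Let $\mathrm{Reg}_T=2\gamma T(\mathrm{EU}_T^\star-\mathrm{EU}(\hat w))$.

**Proposition 7** *Assume normal returns and an unknown $\Sigma$.*

1. *Fix $N$, $S<\infty$, and a $\Sigma$ with distinct eigenvalues. Apply (4) or (5) with the sample eigenvalues and eigenvectors in place of $\Lambda$ and $V$. Then $\mathrm{Reg}_T\to\mathrm{Reg}(\hat\xi,\xi)$ uniformly on $\mathcal D_S$ as $T\to\infty$. The lower bounds of Propositions 2 and 6 hold for $\liminf_T\sup_\xi\mathrm{Reg}_T$ for any sequence of rules.*

2. *Let $T\ge2N+5$. For every rule, the supremum of $\mathrm{Reg}_T$ over all $\Sigma$ with distinct eigenvalues and all $\xi\in\mathcal G_\infty$ is at least $N/2-4$.*

Part 2 uses nearly equal eigenvalues. It shows that no rule can approach (6) uniformly over all markets, even when the geometric model is exact.

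## 6 Conclusion

With normal returns and a known covariance matrix, not knowing the PC Sharpe ratios costs order $N^{1/5}/T$ of utility in the worst case if they decrease. It costs $(2+o(1))\log\log N/(\gamma T)$ if their squares are geometric and $O(1/T)$. Both losses are attained, and neither can be reduced.

These results describe large $N$. We have not tuned the rules for small cross sections, and we make no empirical claim. The lower bounds apply to any class of elliptical distributions that contains the normal. Matching upper bounds under fat tails, or with an estimated covariance matrix and $N$ proportional to $T$, remain open.

---

# Supplementary Material

## A Proofs of theoretical results

### Proof of Proposition 1

**Part 1.** Consider one coordinate with $|\xi|=a$ and $s=a^2$, and let $\mathrm{mmse}(s)=\mathbb E(\psi_a(y)-\xi)^2$. An odd function $\phi$ has the same risk at $\pm a$, and $\psi_a$ is the posterior mean under a uniform sign. Hence

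$$
\mathbb E(\phi(y)-\xi)^2=\mathrm{mmse}(s)+\mathbb E(\phi(y)-\psi_a(y))^2. \tag{SM1}
$$

Taking $\phi(y)=R(s)y$ gives $R(s)=\mathrm{mmse}(s)+\Gamma(s)$. With independent signs, the posterior mean of $\xi_i$ is $\psi_{\sqrt{s_i}}(y_i)$, and the same orthogonal decomposition gives (3). The regret of a sign-equivariant rule does not depend on the signs.

**Part 2.** We always have $\Gamma\le R\le1$. Let $s\le1$, so that $\mathbb Ey^6\le76$. Since $R(s)y$ is the best linear rule, (SM1) and $|\tanh x-x|\le|x|^3/3$ give

$$
\Gamma(s)\le\mathbb E(\psi_a(y)-sy)^2\le s^4\,\mathbb Ey^6/9\le9s^4.
$$

For any $s$, we have $\mathbb E[\psi_a(y)y^3]=\mathbb E[\xi y^3]=s^2+3s$ and $\mathbb Ey^4=s^2+6s+3$. Therefore

$$
\mathbb E\big[(\psi_a(y)-R(s)y)\,y^3\big]=-\frac{2s^2}{1+s}.
$$

By Cauchy–Schwarz, $\Gamma(s)>0$ for $s>0$, and $\Gamma(s)\ge s^4/76$ for $s\le1$. Comparison with the rule $a\,\mathrm{sign}(y)$ gives $\mathrm{mmse}(s)\le4s\Phi(-a)$, where $\Phi$ is the standard normal distribution function. Thus $\Gamma(s)\to1$ as $s\to\infty$, and by continuity $\inf_{s\ge1}\Gamma(s)>0$. ∎

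### Proof of Proposition 2

We use the following version of Assouad's argument.

**Lemma 1** *Let $J\ge1$ be an integer with $J^3\le N$. There is a family of $2^J$ decreasing profiles with $s_1\le\sqrt{J^3/N}$ that has the following property. If $\phi_s(y)$ is either $\psi_{\sqrt s}(y)$ or $R(s)y$, then for every rule the average of $\bar{\mathbb E}_s\sum_i(\hat\xi_i-\phi_{s_i}(y_i))^2$ over the family is at least $c_0J$, with $c_0>0$ absolute.*

*Proof of Lemma 1.* Let $n=\lfloor N/J\rfloor$ and $\eta=1/(12\sqrt n)$. For $b\in\{0,1\}^J$, set $s_i=(2(J-j)+b_j)\eta$ on the $j$-th block of $n$ indices, and $s_i=0$ for $i>Jn$. These profiles decrease, and $s_1\le2J\eta\le\sqrt{J^3/N}\le1$.

Under a uniform sign, a coordinate has density $p_s(y)=p_0(y)e^{-s/2}\cosh(\sqrt s\,y)$. Its score in $s$ equals $-1/2$ plus a term in $[0,y^2/2]$. For $s\le1$, the Fisher information is thus at most $\mathbb Ey^4/4\le5/2$, so $\|\sqrt{p_{s+\eta}}-\sqrt{p_s}\|_2\le\eta$. Let $P$ and $Q$ be the densities of $y$ for two vectors $b$ that differ only in $b_j$. Their total variation distance is at most $\|\sqrt P-\sqrt Q\|_2\le\sqrt n\,\eta=1/12$. Hence

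$$
\int\min(P,Q)\tanh^2(y_i)\,dy\ge2\Phi(-1)\tanh^2(1)-\tfrac1{12}\ge\tfrac1{12}.
$$

For $s\le1$, both choices of $\phi$ satisfy $\mathrm{sign}(y)\,\partial_s\phi_s(y)\ge\frac14\tanh|y|$. For the first choice, this follows from $\tanh(a|y|)\ge a\tanh|y|$ when $a\le1$. Now use $\frac12[(x-\alpha)^2+(x-\beta)^2]\ge\frac14(\alpha-\beta)^2$. The contribution of block $j$, averaged over the two vectors, is at least

$$
\frac14\cdot\frac{\eta^2}{16}\cdot\frac n{12}=:c_0.
$$

Averaging over the other bits and summing over $j$ proves the lemma. ∎

By (3), Lemma 1, and $\Gamma(s)\le9s^4$, the average regret over the family and the signs is at least $c_0J-9J^6/N$. Take $J=\lfloor\epsilon N^{1/5}\rfloor$ with $9\epsilon^5=c_0/2$. The average regret is then at least $c_0J/2$, and $s_1\le N^{-1/5}\le S$ for large $N$. ∎

### Proof of Proposition 3

**Lemma 2** *For $a,b\ge0$ and $y\sim\mathcal N(\pm a,1)$, $\ \mathbb E(\psi_b(y)-\psi_a(y))^2\le54\,(H(b)-H(a))^2$.*

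*Proof of Lemma 2.* We have

$$
|\partial_b\psi_b(y)|\le2\tanh(b|y|)\le2\min(1,b)\max(1,|y|),\qquad H'(b)=2\Phi(b)-1\ge\tfrac23\min(1,b).
$$

So $|\psi_b-\psi_a|\le3\max(1,|y|)\,|H(b)-H(a)|$. This settles the case $a\le2$, where $\mathbb E\max(1,y^2)\le6$. If $a>2$, at least half of the interval between $a$ and $b$ lies above one. Then $|\psi_b-\psi_a|\le2|b-a|\le6|H(b)-H(a)|$. ∎

*Step 1: a counting bound.* Let $h_i=H(|\xi_i|)$. This sequence decreases, and

$$
\tfrac12<H(0)\le h_i\le\sqrt{1+s_i},\qquad h_i-H(0)\le s_i/2.
$$

Put $\omega_i(k)=h_{i-k}-h_{i+k}$, with $\omega_i(k)=\infty$ if an index is out of range. For $x,W>0$,

$$
\#\{i:\omega_i(k)>x,\ h_i\le H(0)+W\}\le2k+2kW/x. \tag{SM2}
$$

Indeed, the indices with $h_i\le H(0)+W$ form a final segment. After removing its first $k$ and last $k$ indices, the remaining $\omega_i(k)$ sum to at most $2kW$ by telescoping.

*Step 2: the error in $\hat h_i$.* The variables $e_j=|y_j|-h_j$ are independent, and $\mathbb Ee^{xe_j}\le e^{x^2/2}$ for all real $x$ by Gaussian concentration. Let $M_n$ be their partial sums in any fixed order. For $x>0$, the maximal inequality for the supermartingale $e^{xM_n-nx^2/2}$ gives

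$$
\mathbb P\big(\max_{n\ge k}M_n/n>x\big)\le e^{-kx^2/2},
$$

and the same holds for $-M_n$. Choose $l=i-k$ to bound $\hat h_i$ from above and $r=i+k$ to bound it from below. We obtain a variable $Z_{i,k}\ge0$ with

$$
|\hat h_i-h_i|\le\omega_i(k)+Z_{i,k},\qquad\mathbb P(Z_{i,k}>x)\le2e^{-kx^2/2}. \tag{SM3}
$$

Moreover, $D_i=\mathbb E\hat D_i$ lies in $[\omega_i(K),\omega_i(2K)]$, and each tail of $\hat D_i-D_i$ at $x$ is at most $e^{-Kx^2/4}$. Set $\varepsilon_N=e^{-KB^2/16}$. Since $KB^2\ge N^{3/70}$, we have $N\varepsilon_N\to0$.

*Step 3: the regret of one coordinate.* Let $\mathrm{Reg}_i=\mathbb E(\hat\xi_i-\xi_i)^2-R(s_i)$. The $4K$ indices at the edges have $\mathrm{Reg}_i\le1$. For the others, let $F_i=\{\hat D_i\le B\}$ and $p_i=\mathbb P(F_i)$. The pair $(\hat D_i,\hat a_i)$ is independent of $y_i$. Thus (SM1) and Lemma 2 give

$$
\mathrm{Reg}_i\le\frac{1-p_i}{1+s_i}-p_i\Gamma(s_i)+54\,\mathbb E\big[(\hat h_i-h_i)^2\mathbf 1_{F_i}\big]. \tag{SM4}
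$$

Call such an index *flat* if $\omega_i(2K)\le B/2$, and *steep* otherwise.

For a flat index, $1-p_i\le\varepsilon_N$. Let $k_i$ be the largest $k$ with $k\,\omega_i(k)^2\le1$. Then $k_i\ge\min(2K,\lfloor4/B^2\rfloor)\to\infty$. By (SM3) and (SM4),

$$
\mathrm{Reg}_i\le C/k_i-\Gamma(s_i)+2\varepsilon_N. \tag{SM5}
$$

For a steep index, use (SM3) with $k=K$. If $D_i\ge2B$, then $p_i\le e^{-KD_i^2/16}$. Hence, in all cases, $D_i^2p_i\le4B^2p_i+C\varepsilon_N$. Splitting at $Z_{i,K}=B$ also gives $\mathbb E[Z_{i,K}^2\mathbf 1_{F_i}]\le B^2p_i+C\varepsilon_N$. Therefore

$$
\mathrm{Reg}_i\le\frac1{1+s_i}+p_i\big(CB^2-\Gamma(s_i)\big)+C\varepsilon_N.
$$

For large $N$, the middle term is nonpositive if $s_i\ge1$ and at most one otherwise. It follows that

$$
\mathrm{Reg}_i\le3/h_i^2+C\varepsilon_N. \tag{SM6}
$$

**Part 1.** By (SM2), for each $j\ge0$, at most $CK2^j/B$ steep indices have $2^{j-1}<h_i\le2^j$. By (SM6), the steep and edge indices therefore contribute at most $CK/B\le CN^{1/5}$.

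Group the flat indices by the power of two $k$ for which $k/2\le k_i<k$. In this group, $\omega_i(k)>k^{-1/2}$. Since $k$ is large, Proposition 1 shows that $C/k_i-\Gamma(s_i)$ is positive only if $s_i\le Ck^{-1/4}$. By (SM2) with $x=k^{-1/2}$ and $W=Ck^{-1/4}$, at most $Ck^{5/4}$ indices of the group satisfy this condition. By (SM5), the flat indices contribute at most

$$
2N\varepsilon_N+\sum_{k=2,4,8,\dots}\frac Ck\min(N,k^{5/4})\le CN^{1/5}.
$$

**Part 2.** Apply (SM2) with $W=\sqrt{1+s_1}$, which covers all indices. There are at most $CWK/B\le CWN^{1/5}$ steep or edge indices, and each has $\mathrm{Reg}_i+\Gamma(s_i)\le C$. By (SM5), the sum of $\mathrm{Reg}_i+\Gamma(s_i)$ over the flat indices is at most

$$
2N\varepsilon_N+\sum_{k=2,4,8,\dots}\frac Ck\min(N,Wk^{3/2})\le C(NW^2)^{1/3}.
$$

Both contributions are at most $CWN^{1/3}$. ∎

### Proof of Proposition 4

**Upper bound.** The vector $q_i=(1+s_i)^{-1/2}$ is nondecreasing, and $\delta^\star_i=q_i^2$. For any probability measure, the nondecreasing functions with values in $[0,1]$ can be covered by $e^{C/\epsilon}$ brackets of $L_2$ size $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Use the uniform measure on $\{1,\dots,N\}$, and take the pointwise infimum of the nondecreasing $[0,1]$-valued vectors in each bracket. This gives at most $e^{C/\epsilon}$ nondecreasing vectors $p$, one of which satisfies $0\le p\le q$ and $\|q-p\|^2\le N\epsilon^2$. For this $p$, the intensities $\delta_i=p_i^2$ have regret

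$$
\sum_i(q_i^2-p_i^2)^2/q_i^2\le4N\epsilon^2.
$$

For each candidate $\delta$, let $\hat r_\delta=\sum_i(\delta_i^2y_i^2+1-2\delta_i)$ be Stein's unbiased risk estimate. Let $\hat\delta$ be the average of the candidates with weights $\pi_\delta\propto e^{-\hat r_\delta/8}$. These intensities are ordered, and $\partial\hat\delta_i/\partial y_i=-\frac14y_i\mathrm{Cov}_\pi(\delta_i,\delta_i^2)$. Stein's unbiased risk estimate for the resulting rule is therefore

$$
\sum_\delta\pi_\delta\hat r_\delta+\sum_iy_i^2\Big[\tfrac12\mathrm{Cov}_\pi(\delta_i,\delta_i^2)-\mathrm{Var}_\pi(\delta_i)\Big].
$$

Each bracket is nonpositive because $x\mapsto x^2$ is 2-Lipschitz on $[0,1]$. The first sum is at most $\min_\delta\hat r_\delta$ plus eight times the entropy of $\pi$. The regret is thus at most $4N\epsilon^2+C/\epsilon$. Take $\epsilon=N^{-1/3}$.

**Lower bound.** Use Lemma 1 with $J=\lfloor\epsilon N^{1/3}\rfloor$, where $\epsilon$ is now a small constant such that $v:=\epsilon^{3/2}\le\min(1,S)$. Then $s_1\le v$. Write

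$$
f_i=1-\hat\delta_i,\qquad R_i=R(s_i),\qquad Q=\sum_i(f_i-R_i)^2y_i^2,\qquad e_i=y_i\big(\psi_{\sqrt{s_i}}(y_i)-R_iy_i\big).
$$

The $e_i$ are independent and centered, with $|e_i|\le v^2(y_i^2+y_i^4)$. Expanding the square in (3) gives

$$
\bar{\mathbb E}_s\mathrm{Reg}=\tfrac12\bar{\mathbb E}_sQ-\bar{\mathbb E}_sX,\qquad X=2\sum_i(f_i-R_i)e_i-\tfrac12Q.
$$

By Lemma 1, the first term averages at least $c_0J/2$.

To bound $X$, let $d=(v^4/N)^{1/3}$, so that $d\le v^2$ for large $N$. Since $x^2/2\ge d|x|-d^2/2$,

$$
X\le\frac{d^2}2\|y\|^2+\int_0^1\sum_i\big[2\chi_i(u)e_i-d|\chi_i(u)|y_i^2\big]du,
$$

where $\chi_i(u)=\mathbf 1\{f_i>u\}-\mathbf 1\{R_i>u\}$. Both $f$ and $R$ decrease. Hence $\chi(u)$ has constant sign on an interval that extends left or right from the nonrandom endpoint of $\{i:R_i>u\}$, and it vanishes elsewhere. Since $\mathbb Ey_i^2\ge1$, the integrand is bounded by the sum of two variables of the form $\max_{j\ge0}(M_j-dj)$. Here $M_j$ is a sum of $j$ independent centered terms, each with fourth moment at most $Cv^8$.

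Let $M_j^*=\max_{k\le j}|M_k|$ and $j_0=\lceil v^4/d^2\rceil$. Doob's inequality gives $\mathbb E(M_j^*)^4\le Cv^8j^2$. Using $(x-b)_+\le x^4/b^3$ on dyadic ranges of $j$,

$$
\mathbb E\max_j(M_j-dj)\le\mathbb EM^*_{j_0}+\sum_{l\ge0}\frac{\mathbb E(M^*_{2^{l+1}j_0})^4}{(d2^lj_0)^3}\le\frac{Cv^4}d.
$$

Therefore $\bar{\mathbb E}_sX\le Nd^2+Cv^4/d\le C\epsilon^4N^{1/3}$, with $C$ absolute. The average regret is at least $c_0J/2-C\epsilon^4N^{1/3}$, which is at least $cN^{1/3}$ for small enough $\epsilon$. ∎

### Proof of Proposition 5

Consider $\xi_i=\sqrt\alpha$ for all $i$, with $\alpha\in\{S/4,S\}$. Let $\kappa=\log2$. For every value of $y_1$, the inequality $|\log(\hat s_1/\alpha)|\ge\kappa$ holds for at least one of the two values of $\alpha$. The two laws of $y_1$ overlap by an amount that depends only on $S$. We can therefore fix $\alpha$ so that the inequality has probability at least $c$.

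On this event, the sequence $x_i=\log(\hat s_1\hat g^{\,i-1}/\alpha)$ is affine in $i$, with $|x_1|\ge\kappa$. The values of $i-1$ for which $|x_i|\le\kappa/3$ lie in an interval of the form $[b,2b]$, so there are at most $(N+1)/2$ of them. The same count holds trivially if $\hat s_1\hat g=0$. Hence $b_i=R(\hat s_1\hat g^{\,i-1})-R(\alpha)$ satisfies $\mathbb E\sum_ib_i^2\ge cN$.

The regret is the expectation of

$$
(1+\alpha)\sum_ib_i^2+\sum_ib_i^2(y_i^2-1-\alpha)+2\sum_ib_i\,y_i\big(R(\alpha)y_i-\xi_i\big).
$$

The sequences $(b_i)$ and $(b_i^2)$ are bounded by one in absolute value and have total variation at most two. In each of the last two sums, they multiply independent centered variables. Summation by parts and Doob's inequality bound the expected absolute values of these sums by $C\sqrt N$. The regret is thus at least $cN-C\sqrt N$. ∎

### Proof of Proposition 6

For a geometric profile with ratio $g$, let $n=\min\{N,1/(1-g)\}$. Its *scale* is the integer $j$ with $2^j\le n<2^{j+1}$. We assign the ratio one to the zero profile. There are at most $Ce^\ell$ scales.

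**Lemma 3** *(a) Geometric profiles $s$ and $t$ of scales $j$ and $k$ satisfy $\langle s,t\rangle\le C2^{-|j-k|/2}\|s\|\|t\|$. (b) A ball of radius $r$ contains at most $C(1+r)^2$ elements of $\mathcal P$ of any one scale.*

*Proof of Lemma 3.* For $0\le i\le n/2$, we have $g^i\ge1-i/n\ge1/2$. Thus $\|s\|^2\ge s_1^2n/8$. Also $\langle s,t\rangle\le s_1t_1\min(n,n')$, where $n'$ corresponds to $t$. This proves (a).

For (b), let $m=\lceil2^{j-1}\rceil$, $\sigma_1=\sum_{i\le m}t_i$, and $\sigma_2=\sum_{m<i\le2m}t_i$. Then $\sigma_2=\rho\sigma_1$ with $\rho=g^m$, and $t=\sigma_1\zeta(\rho)$ with $\zeta_i=g^{i-1}/\sum_{k=0}^{m-1}g^k$. On the interval of ratios of scale $j$,

$$
g^{m-1}\ge\tfrac12,\qquad\sum_{k<N}g^{2k}\le Cm,\qquad\sum_{k<N}k^2g^{2k-2}\le Cm^3.
$$

Since $d\rho/dg\ge m/2$, both $\|\zeta\|$ and $\|d\zeta/d\rho\|$ are at most $C/\sqrt m$. For a second profile $\bar t$ of the same scale, $\bar\sigma_1|\rho-\bar\rho|\le|\sigma_1-\bar\sigma_1|+|\sigma_2-\bar\sigma_2|$. The linear map $\Pi t=(\sigma_1,\sigma_2)/\sqrt m$ therefore satisfies

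$$
c\|t-\bar t\|\le\|\Pi t-\Pi\bar t\|\le\|t-\bar t\|.
$$

Comparing areas in the plane proves (b). ∎

**Part 1.** Let $s$ be the true profile and $r_t=\|t-s\|$. Choose $t^*\in\mathcal P$ with $r_{t^*}\le1$. Define

$$
\Delta_t=\sum_i\big[(R(t_i)y_i-\xi_i)^2-(R(s_i)y_i-\xi_i)^2\big].
$$

With $\tau=\ell+\sqrt\ell$,

$$
\mathrm{Reg}=\sum_{t\in\mathcal P}\mathbb E\big[\Delta_t\mathbf 1\{\tilde t=t,\ L_t>\tau\}\big]+\mathbb E\big[\Delta_0\mathbf 1\{L_{\tilde t}\le\tau\}\big]. \tag{SM7}
$$

Direct calculation gives

$$
\mathbb E\Delta_t=\sum_i\frac{(t_i-s_i)^2}{(1+s_i)(1+t_i)^2}\le r_t^2,\qquad cr_t^2\le\mathbb E(L_s-L_t)\le Cr_t^2,\qquad\mathbb Ee^{L_t}=e^{\langle s,t\rangle/2}. \tag{SM8}
$$

The middle expectation is the sum of the Kullback–Leibler divergences between $\mathcal N(0,1+s_i)$ and $\mathcal N(0,1+t_i)$.

Let $z=y-\xi$. After centering, $\Delta_t$ and $L_t-L_{t^*}$ have the form $X=\sum_i[\alpha_i(z_i^2-1)+\beta_iz_i]$. Their coefficients are bounded by $C|t_i-s_i|$ and $C|t_i-t_i^*|$, respectively. In both cases, Bernstein's inequality gives

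$$
\mathbb P(|X|>x)\le2\exp\big(-c\min\{x^2/(1+r_t)^2,\ x\}\big). \tag{SM9}
$$

It follows that $\mathbb E\Delta_t^2\le C(1+r_t)^4$ and $\mathbb P(\tilde t=t)\le\mathbb P(L_t\ge L_{t^*})\le Ce^{-cr_t^2}$. By Cauchy–Schwarz and Lemma 3(b), the profiles of one scale with $r_t\ge r$ contribute at most $Ce^{-cr^2}$ to the sum in (SM7). We split that sum into three groups.

- For a large enough constant $C_1$, the profiles with $r_t^2>C_1\ell$ contribute $O(1)$ over all scales.
- The profiles whose scale is within $2\log_2\ell$ of that of $s$ contribute $O(\log\ell)$.
- At most $C\ell e^\ell$ profiles remain. For these, Lemma 3(a) gives $\langle s,t\rangle\le C\|s\|\|t\|/\ell$. Together with $r_t^2\le C_1\ell$, this yields $\|s\|^2+\|t\|^2\le2C_1\ell$ for large $N$, and so $\langle s,t\rangle\le C$. By (SM8), $\mathbb P(L_t>\tau)\le Ce^{-\tau}$. By (SM9), each such profile contributes at most
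$$
\ell^2\,\mathbb P(L_t>\tau)+\mathbb E(\Delta_t-\ell^2)_+\le C\ell^2e^{-\ell-\sqrt\ell}+Ce^{-c\ell^2}.
$$
Their total is $o(1)$.

For the last term of (SM7), let $U=\mathbb E\Delta_0=\sum_is_iR(s_i)\asymp\|s\|^2$ and $p=\mathbb P(L_{t^*}\le\tau)$. Since $\mathrm{Var}(\Delta_0)\le CU$, this term is at most $Up+C\sqrt{Up}$. If $U\le4\ell+\ell^{3/4}$, it is at most $4\ell+O(\ell^{3/4})$.

Suppose instead that $U>4\ell+\ell^{3/4}$. The inequality $x-\log(1+x)\ge xR(x)/2$ and (SM8) give $\mathbb EL_{t^*}\ge U/4-C$. Hence $\mathbb EL_{t^*}-\tau\ge cU\ell^{-1/4}$ for large $N$. Since $\mathrm{Var}(L_{t^*})\le CU$, Chebyshev's inequality gives $Up\le C\sqrt\ell$. In both cases, $\mathrm{Reg}\le4\ell+O(\ell^{3/4})$.

**Part 2.** Fix $\epsilon\in(0,1)$. Take the multiples $j$ of $\lceil4\log_2\ell\rceil$ in $[\frac12\log_2N,\log_2N]$. Their number $M$ satisfies $\log M=\ell-o(\ell)$. Let $s^j$ be the geometric profile with ratio $1-2^{-j}$ and $\|s^j\|^2=4(1-\epsilon)\ell$. Then $(s^j_1)^2\le32\ell/\sqrt N\to0$, so these profiles are bounded by $S$ for large $N$. Uniformly in $j$, and using Lemma 3(a),

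$$
\sum_is_i^jR(s_i^j)=(4-4\epsilon+o(1))\ell,\qquad\sum_{k\ne j}\langle s^j,s^k\rangle=o(1). \tag{SM10}
$$

Draw $j$ and the signs uniformly. Let $\pi_j(y)$ be the posterior probability of $j$, and let $\psi^j$ have entries $\psi_{\sqrt{s_i^j}}(y_i)$. By (1), the average of $2\gamma T\,\mathrm{EU}$ for any rule is at most

$$
\mathbb E\big\|\mathbb E[\xi\mid y]\big\|^2=\frac1M\sum_j\bar{\mathbb E}_{s^j}\sum_k\pi_k\langle\psi^j,\psi^k\rangle\le o(1)+C\ell\Big(\frac1M\sum_j\bar{\mathbb E}_{s^j}\pi_j\Big)^{1/2}. \tag{SM11}
$$

Here we used $|\psi^j_i|\le s_i^j|y_i|$, with (SM10) for $k\ne j$ and Cauchy–Schwarz for $k=j$.

The likelihood ratio of the $j$-th mixture to the law of $y$ at $\xi=0$ is

$$
Z_j=\prod_ie^{-s_i^j/2}\cosh\Big(\sqrt{s_i^j}\,y_i\Big).
$$

For all real $x$, we have $\log\cosh x=x^2/2-x^4/12+O(x^6)$ and $0\le\log\cosh x\le x^2/2$. Under the $j$-th mixture, $\log Z_j$ therefore has mean $(\frac14+o(1))\|s^j\|^2=(1-\epsilon+o(1))\ell$ and variance $O(\ell)$. So $Z_j$ exceeds $b=e^{(1-\epsilon/2)\ell}$ with probability $o(1)$, uniformly in $j$. Changing measure on $\{Z_j\le b\}$ gives

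$$
\frac1M\sum_j\bar{\mathbb E}_{s^j}\pi_j\le o(1)+\frac bM\,\mathbb E_{\xi=0}\sum_j\pi_j=o(1)+\frac bM=o(1).
$$

Thus (SM11) is $o(\ell)$. By (SM10), the average regret is at least $(4-4\epsilon-o(1))\ell$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### Proof of Proposition 7

**Part 1.** As $T\to\infty$, (6) converges to $\sum_is_iR(s_i)$ uniformly on $\mathcal D_S$. The lower bounds follow, because a rule that estimates $\Sigma$ is also available when $\Sigma$ is known.

For the convergence, let $\hat V\hat\Lambda\hat V'$ be the sample covariance matrix, and let $A=\hat\Lambda^{-1/2}\hat V'V\Lambda^{1/2}$. The matrix $A$ is independent of $y$. In the coordinates (1), the plug-in rule is $A'\hat\xi(Ay)$. Both rules are sign-equivariant, so we may choose the signs of the sample eigenvectors such that $A\to I_N$ in probability.

If $\xi_T\to\xi$, the law of $Ay$ converges to $\mathcal N(\xi,I_N)$ in total variation. Hence $\|A'\hat\xi(Ay)-\xi_T\|^2$ converges in law to the loss with a known covariance matrix. Both rules satisfy $\|\hat\xi(y)\|\le\sqrt N(1+\|y\|)$. Also, each moment of $\|A\|^2\le\lambda_1/\hat\lambda_N$ is bounded for large $T$, by the inverse Wishart moments. The losses are therefore uniformly integrable, and their expectations converge.

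The same argument with $A=I_N$ shows that $\mathrm{Reg}$ is continuous in $\xi$. Since $\mathcal D_S$ is compact, the convergence is uniform.

**Part 2.** Let $\Sigma=I_N$ and draw $\sqrt T\mu\sim\mathcal N(0,I_N)$. By (1), the average of $2\gamma T\,\mathrm{EU}$ is at most $N/2$ for every rule. For each $\mu\ne0$, choose an eigenbasis whose first vector is $\mu/\|\mu\|$. The profile is then $(s_1,0,\dots,0)$ with $s_1=T\|\mu\|^2$. With $x=T-N-2\ge N+3$, (6) is at least

$$
(1-3/x)\,s_1R(s_1)\ge s_1-1-3s_1/x,
$$

whose average is at least $N-4$. Hence $\sup_{\mu\ne0}\mathrm{Reg}_T\ge N/2-4$.

Each such market is a limit of markets with the same eigenbasis, distinct eigenvalues tending to one, and geometric profiles with first term $s_1$ and $g\to0$. Along this sequence, (6) converges. The shortfall $\mu'\Sigma^{-1}\mu/(2\gamma)-\mathrm{EU}$ is the integral of a nonnegative loss against a normal density, and both are continuous in the parameters. By Fatou's lemma, it is lower semicontinuous. The supremum over the approximating markets is therefore also at least $N/2-4$. ∎
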